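# Falsifiable up to Errors: A Sharp Sauer–Shelah Lemma for Approximate Explanation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much falsifiability a theory can lose when a few of its errors are forgiven. A theory of VC-dimension $d$ explains at most $\sum_{i\le d}\binom ni$ labelings of $n$ points. We show that, for $1\ll r\ll n$ and $d$ proportional to $n$, forgiving $r$ errors multiplies this extremal count by $\big(\frac{n-2d}{r}\big)^{(1+o(1))r}$ until it saturates. Saturation occurs sharply at $n-2d=\sqrt{rn\ln(n/r)}$. The same results hold for the Littlestone dimension. As consequences we obtain, with exact leading constants, the least soft falsifiability of a theory near capacity, the least VC-dimension of a covering code of small radius, and the second-order term of the optimal mistake bound with few corrupted labels.

> *[A] few stray basic statements contradicting a theory will hardly induce us to reject it as falsified.* – Popper [1959].

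## 0. Introduction

How much does a theory still rule out once it is allowed a few exceptions? Balduzzi [2014] attaches to each theory a distribution on errors: the law of the theory's risk on a uniformly random hypothesis. Hard falsifiability is read off from the atom of this distribution at zero, and soft falsifiability from its mean. The Sauer–Shelah lemma gives the largest atom that a theory of given dimension can have. We ask the same extremal question about the lower tail, from the atom up to the mean.

The answer depends on the number of observations beyond twice the dimension. Forgiving $r$ errors multiplies the extremal count by roughly the volume of a Hamming ball of radius $r$ in dimension $n-2d$.

### 0.0 Non-technical overview

We treat two scenarios. In *statistical learning* (SLT), the inputs are fixed and $d$ is the VC-dimension. In *sequential prediction* (SEQ), inputs may depend on earlier labels and $d$ is the Littlestone dimension.

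**A. The risk.** The risk of a theory on a labeling is the fraction of labels that its best predictor gets wrong.

**B. Tolerance.** A labeling is *explained up to $r$ errors* if its risk is at most $r/n$. With no errors allowed, a theory can explain most labelings only while $n\le 2d$. We call $D=n-2d$ the **surplus** of observations.

**C. Falsifiability.** Hard falsifiability measures how rare the explained labelings are. Soft falsifiability is twice the average risk.

**D. The price of tolerance (SLT, SEQ).** For the least falsifiable theories of a given dimension,
$$\{\text{fraction explained up to } r\text{ errors}\}\approx\{\text{Sauer–Shelah fraction}\}\cdot\Big(\frac{\text{surplus}}{r}\Big)^{r}.$$
A surplus of $\sqrt{rn\ln(n/r)}$ is needed, and is enough, to guarantee that a random labeling contradicts the theory more than $r$ times. Writing $s=D/n$,
$$\{\text{least soft falsifiability}\}\sim \frac{s^2}{\ln(1/s)}\qquad\text{as }s\to0 .$$

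**E. The price in mistakes (SEQ).** If $r\ll d$ labels are corrupted, then in the worst case
$$\{\text{mistakes of the best strategy}\}\approx d+\sqrt{\tfrac12\, rd\ln(d/r)} .$$

### 0.1 Outline and main contributions

Section 1 introduces two tools, random erasures and staged strategies. Sections 2 and 3 treat the two scenarios in parallel. Each gives Definitions A–C, then Theorem D and its consequences, and then the supporting proofs. Section 4 discusses the results and their limits.

The main contribution is a construction. It yields theories of small dimension in which each changed label selects among about $D/r$ different explanations of the remaining data. A short sampling argument shows that no theory does better. A reduction from sequences to trees then transfers the construction to the Littlestone dimension.

### 0.2 Related work

The case $r=0$ is the lemma of Sauer [1972] and Shelah [1972]. The role of $n=2d$ as a capacity goes back to Cover [1965]. For $r>0$, the standard estimate multiplies the Sauer–Shelah bound by $\sum_{i\le r}\binom ni$; see for example [Blais et al. 2021, §2.2]. It bounds soft falsifiability below by about $s^2/(2\ln(1/s))$. The usual extremal example, a Hamming ball, has soft falsifiability at least $s$. Neither is optimal.

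For $d\ll n$, chaining gives the Rademacher complexity up to a constant factor [Dudley 1978; Haussler 1995; Alon et al. 2021]. The optimal form of Elton's theorem is of the same kind [Elton 1983; Mendelson and Vershynin 2003]. Such estimates do not determine the behavior near $n=2d$. Barvinok and Samorodnitsky [2001] compare the mean distance to a set with its cardinality. Hu et al. [2018] study the VC-dimension of codes with large minimum distance, which is the packing counterpart of Corollary D″.

Filmus et al. [2023] prove that the optimal randomized mistake bound with $r$ corrupted labels is $r+\Theta(\sqrt{rd}+d)$. For $r\ll d$ this leaves the effect of the corruptions inside the $\Theta(d)$. Theorem E determines that effect in the worst case.

Several ingredients are borrowed. The upper bound uses the sampling method of Clarkson and Shor [1989]. The random tests in Lemma 5 are modeled on Talagrand's [1996] random monotone formulas. Lemma 4 uses a variant of weighted majority [Littlestone and Warmuth 1994]. The strategy in Theorem E aggregates copies of a noise-free learner, as in [Auer and Long 1999; Ben-David et al. 2009], with the prediction rule of [Vovk 1990; Cesa-Bianchi et al. 1997]. To our knowledge, the matching construction and the resulting sharp asymptotics are new.

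### 0.3 Notation

| | | | |
|---|---|---|---|
| theory | $\mathcal O$ | surplus | $D=n-2d$ |
| risk | $\mathbf R$ | relative surplus | $s=D/n$ |
| risk-induced distribution | $\mathbb Q$ | critical surplus | $D_*=\sqrt{rn\ln(n/r)}$ |
| soft falsifiability | $\mathbf F$ | Sauer–Shelah fraction | $B(n,d)=2^{-n}\sum_{i\le d}\binom ni$ |
| extremal explained fraction | $\mathbf M$ | Hamming distance | $\operatorname{dist}$ |

The numbers $n,d,r$ are positive integers. A binary string $u$ is identified with its set of ones, so $|u|$ is its weight.

Unless stated otherwise, limits are taken along any sequence with
$$r\to\infty\quad\text{and}\quad n/r\to\infty .$$
Equivalently, each prescribed accuracy is reached whenever $C\le r\le n/C$, for a suitable constant $C$. In this limit $r\ln(n/r)/\ln n\to\infty$, as one sees by treating $r\le\sqrt n$ and $r>\sqrt n$ separately.

## 1. Erasures and staged strategies

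Let
$$h(s)=\tfrac{1+s}{2}\ln(1+s)+\tfrac{1-s}{2}\ln(1-s).$$
We use the standard facts that $s^2/2\le h(s)\le s^2$ and $h'(s)\le s/(1-s)$ on $[0,1)$, that $h$ is convex, and that $h(s)\sim s^2/2$ as $s\to0$. For $d\le n/2$ and $s=1-2d/n$,
$$\frac{e^{-nh(s)}}{n+1}\le B(n,d)\le e^{-nh(s)}. \tag{1}$$

The first lemma describes how this bound changes when each observation is erased with probability $\eta$.

**Lemma 1 (erasures).** *If $0<s=D/n<1$ and $0<\eta\le1$, then*
$$\mathbb P\big[\mathrm{Bin}(n,\tfrac{1-\eta}2)\le d\big]\le e^{-nh(s)+\eta D}.$$

*Proof.* Let $\theta=\frac{1-s}{1+s}$. Markov's inequality, applied to $\theta^{\mathrm{Bin}}$, bounds the probability by
$$\theta^{-d}\Big(1-\frac{(1-\eta)(1-\theta)}2\Big)^n=\theta^{-d}\Big(\frac{1+\eta s}{1+s}\Big)^n=e^{-nh(s)}(1+\eta s)^n .\qquad\square$$

The second tool lets one construction serve both scenarios.

**Definition 1 (staged strategy).** Split $[n]$ into consecutive nonempty intervals, called *stages*, and let $A\subset\{0,1\}^n$. Nature picks $v\in A$ and asks about distinct coordinates one at a time. It may omit coordinates, but never returns to an earlier stage. Forecaster guesses each value and is then told the truth. A **staged strategy with bound $k$** is a deterministic strategy that always makes at most $k$ mistakes.

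**Lemma 2.** *If $A$ has a staged strategy with bound $k$, then $\mathsf{vc}(A)\le k$.*

*Proof.* Present a shattered set in increasing order and contradict every guess. The answers agree with some element of $A$. $\square$

## 2. Statistical learning

### 2.0 Setup

A theory is a nonempty set $\mathcal O\subset\{0,1\}^X$ of predictors. It *shatters* a set of inputs if it realizes every labeling of them, and $\mathsf{vc}(\mathcal O)$ is the largest size of a shattered set. The Sauer–Shelah lemma states that, if $\mathsf{vc}(\mathcal O)\le d$, then $\mathcal O$ realizes at most a fraction $B(k,d)$ of the labelings of any $k$ inputs.

### 2.1 The risk (SLT)

Fix distinct inputs $\vec x=(x_1,\dots,x_n)$. The effective hypotheses about $\vec x$ are the labelings $y\in\{0,1\}^n$.

**Definition A (risk, SLT).** The **risk** is
$$\mathbf R_{\mathcal O,\vec x}(y)=\frac1n\min_{f\in\mathcal O}\#\{i: f(x_i)\ne y_i\}.$$
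Its law under a uniformly random $y$ is the risk-induced distribution $\mathbb Q_{\mathcal O,\vec x}$.

Any nonempty $A\subset\{0,1\}^n$ is a theory on $X=[n]$, with risk $\operatorname{dist}(y,A)/n$.

### 2.2 Tolerance (SLT)

**Definition B (extremal explained fraction, SLT).**
$$\mathbf M^{\mathsf{SLT}}(n,d,r)=\max\big\{\mathbb Q_{\mathcal O,\vec x}[0,r/n]\;:\;\mathsf{vc}(\mathcal O)\le d\big\},$$
where the maximum is over theories and sequences of $n$ distinct inputs.

The quantity $-\log\mathbb Q_{\mathcal O,\vec x}[0,r/n]$ is the information gained on learning that the risk is at most $r/n$. At $r=0$ it is $n$ times Balduzzi's hard falsifiability.

### 2.3 Falsifiability (SLT)

**Definition C (least soft falsifiability, SLT).** The **soft falsifiability** $\mathbf F(\mathcal O|\vec x)$ is twice the mean of $\mathbb Q_{\mathcal O,\vec x}$. Let $\mathbf F^{\mathsf{SLT}}_{\min}(n,d)$ be its minimum over theories with $\mathsf{vc}(\mathcal O)\le d$ and sequences of $n$ distinct inputs.

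Thus $1-\mathbf F^{\mathsf{SLT}}_{\min}(n,d)$ is the largest Rademacher complexity of a $\pm1$-valued class of VC-dimension at most $d$ on $n$ points.

### 2.4 The price of tolerance (SLT)

**Theorem D (main theorem, SLT).** *Fix $c\in(0,\frac12)$ and $\varepsilon\in(0,1)$. Write $\mathbf M=\mathbf M^{\mathsf{SLT}}(n,d,r)$.*

1. *If $D\ge D_*$ and $d\ge cn$, then*
$$\mathbf M=B(n,d)\cdot\Big(\frac{n-2d}{r}\Big)^{(1+o(1))\,r}. \tag{D}$$
2. *If $D\le(1-\varepsilon)D_*$, then eventually $\mathbf M\ge1-n^{-2}$.*
3. *If $D\ge(1+\varepsilon)D_*$, then eventually $\mathbf M\le(n/r)^{-\varepsilon r}$.*

*Proof.* Suppose $D\ge D_*$. Then $D/r\ge\sqrt{n/r}$, so both $r$ and $\ln n$ are $o(r\ln(D/r))$. Proposition 3 and (1) therefore give the upper bound in part 1. The lower bound in part 1, and part 2, follow from Proposition 7 and Lemma 2.

For part 3, Proposition 3 gives
$$\ln\mathbf M\le r\ln(eD/r)-D^2/(2n).$$
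The right side decreases in $D$ when $D^2\ge rn$. At $D=(1+\varepsilon)D_*$ it equals $-(\varepsilon+\varepsilon^2/2-o(1))\,r\ln(n/r)$. $\square$

**Remark 1 (boundedly many errors).** Let $r$ be a large constant. For all large $n$, some theory of VC-dimension at most $n/2-0.49\sqrt{rn\ln n}$ explains all but a fraction $n^{-2}$ of the labelings up to $r$ errors. A Hamming ball of that dimension makes on the order of $\sqrt{rn\ln n}$ errors on a typical labeling.

**Corollary D′ (soft falsifiability near capacity, SLT).** *If $n\to\infty$ and $\sqrt{(\ln n)/n}\ll s\ll1$, then*
$$\mathbf F^{\mathsf{SLT}}_{\min}(n,d)=(1+o(1))\,\frac{s^2}{\ln(1/s)} .$$

*Proof.* Fix $\alpha>0$ and let $r=\lfloor\alpha s^2n/(2\ln(1/s))\rfloor$. Then $r\to\infty$ and $\ln(n/r)\sim2\ln(1/s)\to\infty$, so $D_*^2\sim\alpha D^2$.

If $\alpha>1$, part 2 gives a theory with mean risk at most $r/n+n^{-2}$. If $\alpha<1$, part 3 shows that every theory has mean risk at least $(1-o(1))r/n$. Multiply by two and let $\alpha\to1$. $\square$

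When $r$ is proportional to $n$, the exceptional labelings can be removed.

**Corollary D″ (covering codes).** *Let $d_n(\rho)$ be the least VC-dimension of a subset of $\{0,1\}^n$ with covering radius at most $\rho n$. As $\rho\to0$, both the upper and lower limits in $n$ of $d_n(\rho)/n$ equal*
$$\tfrac12-\big(\tfrac12+o(1)\big)\sqrt{\rho\ln(1/\rho)} .$$

*Proof.* Part 3 gives the lower bound. For the upper bound, fix $\varepsilon$, a sufficiently small $\rho$, and a large $n_0$. Part 2 with $r=\lfloor\rho n_0\rfloor-1$ gives $A\subset\{0,1\}^{n_0}$ whose mean distance from a uniform point is less than $\rho n_0$, and for which
$$1-2\mathsf{vc}(A)/n_0\ge(1-2\varepsilon)\sqrt{\rho\ln(1/\rho)}.$$

Let $n=Ln_0$ with $L$ large. By the law of large numbers, a uniformly random translate of $A^L$ lies within $\rho n$ of a given point with probability at least $3/4$. Since $2^n4^{-n}<1$, some union of $n$ translates has covering radius at most $\rho n$.

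Suppose this union shatters $S$. Let $I$ be the set of blocks in which $S$ has more than $\mathsf{vc}(A)$ points. In each such block, each translate misses a pattern on $S$. A given translate therefore realizes at most a fraction $(1-2^{-n_0})^{|I|}$ of the labelings of $S$. This forces $|I|\le2^{n_0}\ln n$, so $|S|\le L\,\mathsf{vc}(A)+o(n)$.

If $n_0$ does not divide $n$, leave the remaining coordinates unconstrained. $\square$

### 2.5 Proofs (SLT)

We begin with the upper bound, which is not asymptotic.

**Proposition 3 (Sauer–Shelah with errors).** *If $1\le r\le D$, then*
$$\mathbf M^{\mathsf{SLT}}(n,d,r)\le(eD/r)^r\,e^{-nh(s)} .$$

*Proof.* Draw $y$ uniformly. Independently erase each coordinate with probability $\eta=r/D$, and let $T$ be the set of coordinates kept.

If $y$ is explained up to $r$ errors, then with probability at least $\eta^r$ all the errors of a best predictor are erased. In that case $\mathcal O$ realizes $y|_T$. Given $T$, the Sauer–Shelah lemma bounds the probability that $y|_T$ is realized by $B(|T|,d)$. Hence
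$$\eta^r\,\mathbb Q_{\mathcal O,\vec x}[0,r/n]\le\mathbb E\,B(|T|,d)=\mathbb P\big[\mathrm{Bin}(n,\tfrac{1-\eta}2)\le d\big].$$
Now apply Lemma 1. $\square$

The construction splits a labeling into an *address* $u\in\{0,1\}^a$ and a *payload* $z\in\{0,1\}^m$. Payloads are sorted into pieces, each of which is easy to predict. All $r$ errors are spent on making the address point to the right piece.

A Forecaster who makes many mistakes on the address will learn enough to confine the payload to $n$ pieces. A Forecaster who makes few mistakes there can afford to know nothing about the payload. We first show that a list of $n$ pieces is almost as useful as a single piece.

**Lemma 4 (payload).** *For all $c,\xi\in(0,\frac12)$ there are constants $t\ge1$ and $K$ with the following property. Let $0<s\le1-2c$, $b=\lceil t^2/s^2\rceil$, $n\ge3$, and $m=Lb$ for an integer $L\ge K\ln n$. Then $L\le\xi sm$. Moreover, there is a set $Z\subset\{0,1\}^m$ of density at least $1-n^{-3}$, partitioned into at most $e^{(1+\xi)mh(s)}$ pieces, such that:*

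1. *every $z\in Z$ has $|z|\le m/2+\xi sm$;*
2. *every union of at most $n$ pieces has a staged strategy with bound $(1-s)m/2+\xi sm$, the stages being the $L$ blocks of length $b$.*

*Proof.* We take $t$ large in terms of $c$ and $\xi$, and then $K$ large in terms of $t$. Note that
$$t^2/2\le bh(s)\le s^2b\le2t^2,\qquad L\le L\sqrt b\le sm/t. \tag{2}$$
In particular $L\le\xi sm$.

*Claim 1. Let $R=(1-s)b/2+\sqrt b$. There are $q\ge2$ balls of radius $R$ covering all but a fraction $1/t$ of $\{0,1\}^b$, with $\ln(q+1)\le(1+\xi)bh(s)\le3t^2$.*

Let $P$ be the law of $b$ independent bits of mean $p=(1-s)/2$. By Chebyshev's inequality, the strings $v$ with $\big||v|-pb\big|\le\sqrt b$ have total $P$-probability at least $3/4$. Each of them satisfies
$$\frac{2^{-b}}{P(v)}=\exp\Big(-bh(s)+(|v|-pb)\ln\frac{1+s}{1-s}\Big)\ge e^{-bh(s)-2t/c},$$
because $\ln\frac{1+s}{1-s}\le s/c$ and $s\sqrt b\le2t$. A ball of radius $R$ thus has density at least $\beta=\frac34e^{-bh(s)-2t/c}$.

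Choose $q=\lceil\beta^{-1}\ln t\rceil$ centers independently and uniformly. The expected uncovered fraction is at most $1/t$, so some choice achieves this. Finally, $\ln(q+1)\le bh(s)+O_c(t)$, and (2) gives the claim.

Fix such centers $v_1,\dots,v_q$. The *color* of a string in $\{0,1\}^b$ is the least $j$ for which it lies within $R$ of $v_j$, or $0$ if there is none. Write $z=(z_1,\dots,z_L)$ in blocks. Let $Z$ consist of the payloads satisfying three conditions.

- **(Z1)** At most $2L/t$ blocks have color $0$.
- **(Z2)** $|z|\le m/2+L\sqrt b$.
- **(Z3)** For every set $I$ of at most $3L/t$ blocks and all indices $j_k\in[q]$,
$$\sum_{k\in I}\operatorname{dist}(z_k,v_{j_k})\le|I|b/2+3L\sqrt{tb}.$$

By Hoeffding's inequality, a uniform $z$ violates (Z1) with probability at most $e^{-2L/t^2}$ and (Z2) with probability at most $e^{-2L}$. It violates (Z3) with probability at most $(q+1)^Le^{-6t^2L}\le e^{-3t^2L}$. For large $K$ these sum to at most $n^{-3}$.

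Two elements of $Z$ belong to the same *piece* if they have the same sequence of colors. There are at most $(q+1)^L\le e^{(1+\xi)mh(s)}$ pieces. Part 1 follows from (Z2) and (2).

For part 2, give each listed piece weight one. On entering a block, Forecaster selects the nonzero color $j$ carrying the most weight in that block, and predicts according to $v_j$. Call the block *bad* if more than $R$ mistakes occur in it. After a bad block, Forecaster deletes the pieces with color $j$ there, and multiplies the weights of those with color $0$ there by $1-1/q$. Otherwise the weights are unchanged.

*Claim 2. The set $I$ of bad blocks has size at most $3L/t$.*

Let $W$ be the total weight before a bad block, and $W_0$ the weight with color $0$ in it. The update removes at least $(W-W_0)/q+W_0/q=W/q$. The true piece is never deleted, since a bad block is at distance more than $R$ from the selected center. By (Z1), its weight stays at least $(1-1/q)^{2L/t}$. Thus
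$$(1-1/q)^{2L/t}\le n(1-1/q)^{|I|},$$
and so $|I|\le2L/t+q\ln n$. This is at most $3L/t$ once $K\ge te^{3t^2}$.

By Claim 2, condition (Z3) applies to the bad blocks. Using (2), the total number of mistakes is at most
$$(L-|I|)R+\frac{|I|b}2+3L\sqrt{tb}\;\le\;\frac{(1-s)m}2+sm\Big(\frac1t+\frac3{2t}+\frac3{\sqrt t}\Big).$$
The last bracket is at most $\xi$ for large $t$. $\square$

Next we design the address. A *test* is a subset of $[a]$ together with a label, and an address *passes* the test if it is zero on that subset.

**Lemma 5 (address).** *Let $n\ge3$ and $1\le r<\Gamma\le w\le a$, with $r,w,a$ integers. Let $N$ be a positive integer with $2^aN\le2^n$ and*
$$2nN\le\Big(\frac{w}{e\Gamma}\Big)^r. \tag{3}$$
*Then there is a list of tests with labels in $[N]$ such that:*

1. *each $S\subset[a]$ with $|S|\ge w-\Gamma$ is disjoint from at most $n$ tests;*
2. *for each $u\subset[a]$ with $|u|\le w$ and each label, some test $T$ with that label has $|T\cap u|\le r$.*

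*Proof.* Let $p=r/\Gamma$. Draw $M=\lfloor(1-p)^{-(w-\Gamma)}\rfloor$ independent tests. Each contains each coordinate independently with probability $p$, and has an independent uniform label.

For a fixed $S$ as in part 1, the number of tests disjoint from $S$ is binomial with mean at most one. It exceeds $n$ with probability at most $1/(n+1)!$. So part 1 fails with probability at most $2^n/(n+1)!\le1/3$.

For part 2 it suffices to consider $|u|=w$. A given test has the required label and meets $u$ in exactly $r$ points with probability
$$\pi=\frac1N\binom wr p^r(1-p)^{w-r}.$$
Since $(1-p)^{\Gamma-r}=\big((1-p)^{(1-p)/p}\big)^r\ge e^{-r}$, we have
$$M\pi\ge\frac1{2N}\Big(\frac{wp}{r}\Big)^r(1-p)^{\Gamma-r}\ge\frac1{2N}\Big(\frac w{e\Gamma}\Big)^r\ge n .$$
So part 2 fails with probability at most $2^aNe^{-n}\le(2/e)^n<1/2$. Some list therefore satisfies both parts. $\square$

**Lemma 6 (assembly).** *Take $Z$ from Lemma 4, with $N$ nonempty pieces. Let $a=n-m$ and $\Gamma=sm/2$. Suppose that the integers $r,w$ satisfy $1\le r<\Gamma\le w\le a$ and (3). Then there is $A\subset\{0,1\}^n$ such that:*

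1. *every $(u,z)$ with $|u|\le w$ and $z\in Z$ lies within distance $r$ of $A$;*
2. *$A$ has a staged strategy with $L+1$ stages and bound $w+(1-s)m/2+\xi sm$.*

*Proof.* As $N\le2^m$, Lemma 5 applies with the pieces as labels. Let
$$A=\{(u,z):\ |u|\le w,\ z\in Z,\ u\text{ passes a test labeled by the piece of }z\}.$$
Given $(u,z)$ as in part 1, choose a test $T$ labeled by the piece of $z$ with $|T\cap u|\le r$. Then $(u\setminus T,z)\in A$.

For part 2, the stages are the address followed by the $L$ blocks. Forecaster predicts $0$ on the address. Let $S\subset u$ be the set of its mistakes there.

If $|S|<w-\Gamma$, Forecaster continues to predict $0$. By Lemma 4(1), it makes at most $w-\Gamma+m/2+\xi sm$ mistakes in total, which is the required bound.

Otherwise, at most $n$ tests are disjoint from $S$. They include every test that $u$ passes, so their labels include the piece of $z$. Forecaster uses the strategy of Lemma 4(2) for these pieces. Since $|S|\le w$, the bound follows. $\square$

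It remains to choose parameters. We leave room for an extra $L+r$ mistakes, which will be needed in Section 3.

**Proposition 7 (extremal theories).** *Under the assumptions of part 1 or part 2 of Theorem D, there is eventually a set $A\subset\{0,1\}^n$ with a staged strategy having $L+1$ stages and bound $k$, where*
$$k+L+r\le d .$$
*The fraction of the cube within distance $r$ of $A$ is at least $B(n,d)(D/r)^{(1-o(1))r}$ in the first case, and at least $1-n^{-2}$ in the second.*

*Proof.* Fix $\delta\in(0,\frac1{10})$ and let $\xi=\delta^2$. In the first case put $D_0=D$. In the second put $D_0=D_*$ and $c=\frac14$. Throughout this proof,
$$s=D_0/n,\qquad\Lambda=r\ln(D_0/r).$$
Eventually $s\le1-2c$. Since $D_0\ge D_*$, we have $D_0/r\to\infty$, $\Lambda/r\to\infty$ and $\Lambda/\ln n\to\infty$.

Take $t$ and $b$ from Lemma 4. Let $m=Lb$ be the largest multiple of $b$ with $mh(s)\le(1-\delta)\Lambda$. By (2),
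$$mh(s)=(1-\delta)\Lambda-O(1)\qquad\text{and}\qquad L/\ln n\to\infty ,$$
so Lemma 4 applies.

We have $\Lambda/(nh(s))\le2nr\ln(D_0/r)/D_0^2$. The right side decreases in $D_0$ for $D_0\ge D_*$, and equals $1+o(1)$ at $D_*$. Hence, eventually,
$$a=n-m\ge\delta n/2 .$$
Also
$$r\ll mh(s)\le sm\le\frac{2\Lambda}{s}=2n\,\frac{\ln(D_0/r)}{D_0/r}=o(n). \tag{4}$$

Let $w$ be any integer with $c\delta n/3\le w\le a$, and let $\Gamma=sm/2$. By (4), we have $r<\Gamma\le w$ and
$$r\ln\frac{w}{e\Gamma}\ge(1-o(1))\Lambda.$$
On the other hand,
$$\ln(2nN)\le\ln(2n)+(1+\xi)(1-\delta)\Lambda\le(1-\delta/2)\Lambda .$$
So (3) holds and Lemma 6 applies. Since $L$ and $r$ are each at most $\xi sm$, the resulting bound $k$ satisfies
$$k+L+r\le w+(1-s)m/2+3\xi sm. \tag{5}$$

*First case.* Take $w=\lfloor(1-s)a/2-3\xi sm\rfloor$. This lies in the permitted range, by (4) and $(1-s)/2\ge c$. The right side of (5) is then at most $(1-s)n/2=d$.

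Put $s'=1-2w/a$. Eventually $s\le s'\le s+7\xi sm/a$. Since $m/a\le2/\delta$, we have $s'\le3s$. By (4), $s'-s=o(1)$, so $1-s'\ge c$. Therefore
$$a\big(h(s')-h(s)\big)\le7\xi sm\cdot\frac{3s}{c}\le\frac{42\,\xi\Lambda}{c}.$$
The fraction of the cube within distance $r$ of $A$ is at least $\frac12B(a,w)$. By (1), the logarithm of this is at least
$$-nh(s)+mh(s)-\frac{42\,\xi\Lambda}c-O(\ln n)\;\ge\;\ln B(n,d)+\Big(1-\delta-\frac{42\delta^2}c-o(1)\Big)\Lambda .$$
As $\delta$ can be arbitrarily small, the first case follows.

*Second case.* Now $s\to0$ and $\Lambda\sim nh(s)$, so $m\sim(1-\delta)n$. Take $w=\lceil a/2+\xi sm\rceil$, which lies in the permitted range by (4).

A uniform address has weight above $w$ with probability at most $\exp(-2\xi^2s^2m^2/n)$. This is eventually at most $n^{-3}$, because $s^2n=r\ln(n/r)\gg\ln n$. The fraction of the cube within distance $r$ of $A$ is thus at least $1-2n^{-3}\ge1-n^{-2}$. By (5),
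$$n-2(k+L+r)\ge(1-8\xi)sm-2\ge(1-2\delta)D_*$$
eventually. If $2\delta\le\varepsilon$, the right side is at least $D$, as required. $\square$

## 3. Sequential prediction

A theory of small VC-dimension can have much larger Littlestone dimension, so the theories of Section 2 cannot be used as they stand. However, the inputs of a tree can record earlier labels. We use this to convert a staged strategy into one that works in any order.

### 3.0 Setup

An $X$-valued tree $\vec{\mathbf x}$ of depth $n$ consists of maps $\mathbf x_i:\{0,1\}^{i-1}\to X$ for $i\le n$. The Littlestone dimension $\mathsf{ldim}(\mathcal O)$ is the greatest depth of a tree such that, for every $y$, some $f\in\mathcal O$ has $f(\mathbf x_i(y_{1:i-1}))=y_i$ for all $i$.

We use Littlestone's [1988] theorem: $\mathsf{ldim}(\mathcal O)\le d$ if and only if some deterministic online learner makes at most $d$ mistakes on every sequence labeled by a predictor in $\mathcal O$. The learner sees each input before predicting. We extend it arbitrarily to all other sequences.

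### 3.1 The risk (SEQ)

**Definition A (risk, SEQ).** The **risk** on a tree is
$$\mathbf R_{\mathcal O,\vec{\mathbf x}}(y)=\frac1n\min_{f\in\mathcal O}\#\{i: f(\mathbf x_i(y_{1:i-1}))\ne y_i\},$$
and $\mathbb Q_{\mathcal O,\vec{\mathbf x}}$ is its law under a uniformly random $y$.

**Remark 2 (paths and labels).** Balduzzi [2014] draws the path and the labels separately. Here the labels determine the path, as in the definitions of the Littlestone dimension and the sequential Rademacher complexity.

### 3.2 Tolerance (SEQ)

**Definition B (extremal explained fraction, SEQ).** Let $\mathbf M^{\mathsf{SEQ}}(n,d,r)$ be the maximum of $\mathbb Q_{\mathcal O,\vec{\mathbf x}}[0,r/n]$ over theories with $\mathsf{ldim}(\mathcal O)\le d$ and trees of depth $n$.

### 3.3 Falsifiability (SEQ)

**Definition C (least soft falsifiability, SEQ).** Let $\mathbf F^{\mathsf{SEQ}}_{\min}(n,d)$ be the minimum, over the same theories and trees, of twice the mean of $\mathbb Q_{\mathcal O,\vec{\mathbf x}}$.

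### 3.4 The price of tolerance (SEQ)

**Theorem D (main theorem, SEQ).** *All three parts of Theorem D (SLT) hold with $\mathbf M=\mathbf M^{\mathsf{SEQ}}(n,d,r)$.*

*Proof.* The upper bounds follow as before, with Proposition 8 in place of Proposition 3. For the lower bounds, apply Proposition 9 to the sets given by Proposition 7. $\square$

The proof of Corollary D′ used only Theorem D, so it also gives the following.

**Corollary D′ (soft falsifiability near capacity, SEQ).** *If $n\to\infty$ and $\sqrt{(\ln n)/n}\ll s\ll1$, then*
$$\mathbf F^{\mathsf{SEQ}}_{\min}(n,d)=(1+o(1))\frac{s^2}{\ln(1/s)}.$$

We now turn to prediction. Suppose Forecaster knows $\mathcal O$ and $r$, sees each input before guessing its label, and may randomize. Let $\mathsf{Mist}(\mathcal O,r)$ be the optimal worst-case expected number of mistakes on sequences, of any length, that $\mathcal O$ explains up to $r$ errors.

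**Theorem E (mistake bound with few corruptions).** *If $r\to\infty$ and $d/r\to\infty$, then*
$$\sup_{\mathsf{ldim}(\mathcal O)\le d}\mathsf{Mist}(\mathcal O,r)=d+(1+o(1))\sqrt{\tfrac12\,rd\ln(d/r)} . \tag{E}$$

In particular, no bound of the form $d+r+O(\sqrt{rd})$ holds for all theories.

*Proof.* The upper bound is Proposition 10. For the lower bound, fix $\varepsilon\in(0,1)$ and let
$$n=2d+\big\lfloor(1-\varepsilon)\sqrt{2rd\ln(d/r)}\big\rfloor.$$
Then $D\le(1-\varepsilon)D_*$. By Theorem D, some theory of Littlestone dimension at most $d$ explains all but a fraction $n^{-2}$ of the paths of some tree up to $r$ errors.

On a uniformly random path, every strategy makes $n/2$ mistakes in expectation. The exceptional paths contribute at most $1/n$ to this. So some explained path costs at least $n/2-1/n$ expected mistakes. Let $\varepsilon\to0$. $\square$

### 3.5 Proofs (SEQ)

**Proposition 8.** *If $1\le r\le D$, then $\mathbf M^{\mathsf{SEQ}}(n,d,r)\le(eD/r)^re^{-nh(s)}$.*

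*Proof.* Follow a uniformly random path and erase each round independently with probability $\eta=r/D$. Run a learner with mistake bound $d$ on the rounds that are kept.

Given the past, each round is a kept mistake with probability $(1-\eta)/2$. The number of mistakes therefore has law $\mathrm{Bin}(n,\frac{1-\eta}2)$. If the path is explained up to $r$ errors, then with probability at least $\eta^r$ all the errors are erased, and the learner makes at most $d$ mistakes. Apply Lemma 1. $\square$

**Proposition 9 (a statistical-to-sequential reduction).** *Suppose that the nonempty set $A\subset\{0,1\}^n$ has a staged strategy with $L+1$ stages and bound $k$. Let $G$ be the set of points within distance $r$ of $A$. Then there are a theory $\mathcal O$ with $\mathsf{ldim}(\mathcal O)\le k+L+r$ and a tree of depth $n$ on which $\mathcal O$ explains every $y\in G$ up to $r$ errors.*

*Proof.* Let $\pi_i(y)$ be the prefix of $y$ consisting of all stages before the stage of $i$. The inputs are the pairs $(\pi_i(y),i)$, for $y\in\{0,1\}^n$ and $i\in[n]$. The tree is $\mathbf x_i(y_{1:i-1})=(\pi_i(y),i)$.

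For each $y\in G$, fix $\hat y\in A$ within distance $r$ of $y$, and define
$$f_y(g,i)=\begin{cases}\hat y_i&\text{if }g=\pi_i(y),\\0&\text{otherwise.}\end{cases}$$
Let $\mathcal O=\{f_y:y\in G\}$. Along the path $y$, the predictor $f_y$ outputs $\hat y$, so it makes at most $r$ errors.

We give a learner for an unknown target $f_y$, with inputs presented in any order. It answers repeated inputs from memory. It also stores a string $g^*$, initially empty, which is always a prefix of $y$ made of whole stages. On a new input $(g,i)$ there are three cases.

1. *$g=g^*$.* The learner asks the staged strategy about coordinate $i$, copies its guess, and passes it the label $\hat y_i$. Since $g^*$ only grows, these queries concern distinct coordinates and never return to an earlier stage. They cause at most $k$ mistakes.

2. *$g$ is a proper prefix of $g^*$.* Then $g^*$ contains the stage of $i$, so the learner knows $y_i$ and predicts it. The label is $\hat y_i$. Each $i$ occurs in this case at most once, so there are at most $r$ mistakes.

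3. *Otherwise.* The learner predicts $0$. A mistake shows that $g$ is a prefix of $y$, necessarily longer than $g^*$, and the learner replaces $g^*$ by $g$. This happens at most $L$ times.

The total is at most $k+L+r$, which therefore bounds the Littlestone dimension. $\square$

**Proposition 10.** *If $\mathsf{ldim}(\mathcal O)\le d$, $r\ge1$ and $d/r\to\infty$, then*
$$\mathsf{Mist}(\mathcal O,r)\le d+(1+o(1))\sqrt{\tfrac12\,rd\ln(d/r)} .$$

*Proof.* Let
$$\eta=\sqrt{r/d},\qquad\sigma=\sqrt{r\ln(1/\eta)/d},\qquad\theta=\frac{1-\sigma}{1+\sigma},\qquad\gamma=\frac{1+\eta\sigma}{1+\sigma}.$$
Given a history, erase each round independently with probability $\eta$, and run a learner with mistake bound $d$ on the rest. Let $\Phi$ be the expectation, over the erasures, of $\theta^{\#\text{mistakes}}$. Initially $\Phi=1$. On a history explained up to $r$ errors, $\Phi\ge\eta^r\theta^d$.

After seeing the next input, Forecaster computes the factors $\phi_0,\phi_1\in(0,1]$ by which the two possible labels would multiply $\Phi$. For each pattern of past erasures, exactly one label is a mistake if the new round is kept. Hence
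$$\phi_0+\phi_1=2\eta+(1-\eta)(1+\theta)=2\gamma,$$
and so $\phi_0\phi_1\le\gamma^2<1$.

Forecaster randomizes so that its probability of error on label $y$ is
$$\frac{\ln(1/\phi_y)}{\ln(1/\phi_0)+\ln(1/\phi_1)}\le\frac{\ln(1/\phi_y)}{2\ln(1/\gamma)} .$$
This is possible because the two probabilities sum to one. Summing over rounds, the expected number of mistakes is at most
$$\frac{r\ln(1/\eta)+d\ln(1/\theta)}{2\ln(1/\gamma)}\le\frac{d\sigma^2+d\,(2\sigma+O(\sigma^3))}{2\sigma(1-\sigma/2-\eta)}=d\big(1+\sigma+O(\eta+\sigma^2)\big).$$
Finally, $\sigma\to0$, $\eta=o(\sigma)$, and $d\sigma=\sqrt{\frac12rd\ln(d/r)}$. $\square$

## 4. Discussion

Popper allowed that a theory may survive a few contrary observations. Theorem D says how many additional observations this allowance requires. A theory of dimension $d$ excludes most labelings shortly after $2d$ observations. If $r$ anomalies are tolerated, with $1\ll r\ll d$, the corresponding worst-case number is
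$$2d+(1+o(1))\sqrt{2rd\ln(d/r)} .$$
The formula is the same whether the inputs are fixed or adaptive. The additional cost far exceeds $r$ because, in the extremal theories, the choice of which observations to dismiss changes what the theory says about many others.

The logarithm behaves differently at the two ends of the range. For $d\ll n$, counting labelings produces a logarithmic factor that chaining removes entirely. Near capacity, counting assigns $\ln(n/r)$ nats to each error. Half of this amount is an artifact of the estimate, and the other half is attained.

Three matters are not settled here. The constructions are probabilistic, and we do not know an explicit family that attains the bounds. The results need $r$ to be at least a large constant, so they do not determine the effect of a single error. Finally, for a fixed $s\in(0,1)$ we do not obtain the exact limiting value of $\mathbf F_{\min}$, only its asymptotics as $s\to0$.

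## References

- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. 2021. Adversarial laws of large numbers and optimal regret in online classification. In *STOC*.
- P. Auer and P. M. Long. 1999. Structural results about on-line learning models with and without queries. *Machine Learning* 36.
- D. Balduzzi. 2014. Falsifiable ⟹ Learnable. arXiv preprint.
- A. Barvinok and A. Samorodnitsky. 2001. The distance approach to approximate combinatorial counting. *Geom. Funct. Anal.* 11.
- S. Ben-David, D. Pál, and S. Shalev-Shwartz. 2009. Agnostic online learning. In *COLT*.
- E. Blais, R. Ferreira Pinto Jr., and N. Harms. 2021. VC dimension and distribution-free sample-based testing. In *STOC*. arXiv:2012.03923.
- N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. 1997. How to use expert advice. *J. ACM* 44.
- K. L. Clarkson and P. W. Shor. 1989. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.
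- T. M. Cover. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* 14.
- R. M. Dudley. 1978. Central limit theorems for empirical measures. *Ann. Probab.* 6.
- J. Elton. 1983. Sign-embeddings of $\ell_1^n$. *Trans. Amer. Math. Soc.* 279.
- Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. 2023. Optimal prediction using expert advice and randomized Littlestone dimension. In *COLT*. arXiv:2302.13849.
- D. Haussler. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- S. Hu, N. Weinberger, and O. Shayevitz. 2018. On the VC-dimension of binary codes. *SIAM J. Discrete Math.* 32.
- N. Littlestone. 1988. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2.
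- N. Littlestone and M. K. Warmuth. 1994. The weighted majority algorithm. *Inform. and Comput.* 108.
- S. Mendelson and R. Vershynin. 2003. Entropy and the combinatorial dimension. *Invent. Math.* 152.
- K. Popper. 1959. *The Logic of Scientific Discovery*. Hutchinson.
- N. Sauer. 1972. On the density of families of sets. *J. Combin. Theory A* 13.
- S. Shelah. 1972. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* 41.
- M. Talagrand. 1996. How much are increasing sets positively correlated? *Combinatorica* 16.
- V. Vovk. 1990. Aggregating strategies. In *COLT*.
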